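\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}

\begin{document}
\title{The Optimal Population Size of the $(\mu+1)$-ES in the Noisy Homogeneous Progress Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Population Size of the Noisy $(\mu+1)$-ES}
\institute{}
\maketitle

\begin{abstract}
In the homogeneous progress model, mutation changes the true fitness by $\Nc(-\delta,1)$, and selection sees the true fitness only through additive noise $\Nc(0,\sigma^2)$. Real asked which population size maximises the long-term growth rate $\Rc_\mu$ of the $(\mu+1)$-ES in this model. Lengler and Ravi analysed the case $\sigma=0$ and left the noisy case open.

We answer the question for every fixed $\sigma>0$ and large $\delta$. For $\mu=e^{a\delta^2/2}$ with $a>0$ we prove $\Rc_\mu=e^{-(F(a)+o(1))\delta^2/2}$, where $F$ is an explicit convex function with a unique minimiser $a^*>0$. Thus the optimal population is exponentially large in $\delta^2$, and we determine its growth rate up to a polynomial factor in $\delta$. For $\sigma\le1$ we have $a^*=\sigma^2(1+\sigma^2)/(2+\sigma^2)^2$, and for strong noise $a^*\sim(6\sigma^2)^{1/3}/3$. Noise stops affecting the exponent exactly when $a(1+a)\ge\sigma^2$. Finally, for all fixed $\delta$ and $\sigma$, the ratio of the noisy to the noise-free growth rate tends to $1$ as $\mu\to\infty$.

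\keywords{Evolution Strategies \and Noise \and Population Size}
\end{abstract}

\section{Introduction}

A common reason for running an Evolution Strategy (ES) with a population is that fitness evaluations are noisy. A single parent with a lucky evaluation can block all progress, whereas a population keeps alternatives alive. On the other hand, a large population spends most of its evaluations on mediocre parents. One would like to know where the balance lies.

The homogeneous progress model, proposed by Esteban Real and first studied by Lengler and Ravi~\cite{LR}, isolates this trade-off. It describes a long stretch of slow progress far from any optimum, as in hyperparameter tuning. An individual has a true fitness, its \emph{genotype}, and an observed fitness, its \emph{phenotype}. The genotype of an offspring is that of its parent plus a mutation $Z\sim\Nc(-\delta,1)$, and its phenotype is its genotype plus noise $M\sim\Nc(0,\sigma^2)$. The $(\mu+1)$-ES keeps the $\mu$ best phenotypes. Its performance is the long-term gain in genotype per evaluation, $\Rc_\mu$.

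In experiments, Real found $\Rc_\mu$ to be unimodal in $\mu$, and he asked for the best population size. Lengler and Ravi determined $\Rc_\mu$ up to a doubly logarithmic factor when $\sigma=0$. For $\sigma>0$ they gave simulations and asked three questions. Is the non-trivial optimum a true long-run phenomenon or a transient one? Can it be quantified analytically? How much does noise slow the process down, and does this effect disappear in large populations? We answer these questions for the Gaussian model, the first two in the regime of large $\delta$.

\subsection{Results and Proof Strategies}

Put $\beta=\delta^2/2$ and write $\mu=e^{a\beta}$. Without noise, $\Rc_\mu=\delta^{O(1)}e^{-\beta(1+a)}$~\cite{LR}. The effect of noise is described by the function
\begin{equation}\label{eq:A}
A(\eta)=\sup\Big\{2u_k-\sum_{j=1}^k(u_j-u_{j-1})^2-\frac1{\sigma^2}\sum_{j=1}^k(u_j^2+2\eta u_j)\Big\},\qquad \eta\ge0,
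\end{equation}
where the supremum is over $k\ge0$ and $u_1,\dots,u_k\ge0$, with $u_0=0$. Lemma~\ref{lem:formula} gives $A$ in closed form. It is convex and decreases strictly from
\[
A(0)=a_c:=\tfrac12\big(\sqrt{1+4\sigma^2}-1\big)
\]
to $A(\sigma^2)=0$. Let $\eta(a)\in[0,\sigma^2]$ be its inverse, with $\eta(a)=0$ for $a\ge a_c$, and set
\[
F(a)=1+a+\eta(a)^2/\sigma^2 .
\]

\begin{theorem}\label{thm:rate}
Fix $\sigma>0$ and let $\delta\to\infty$.
\begin{enumerate}
\item Uniformly over all $\mu\ge1$, we have $\Rc_\mu\le e^{-\beta(F(a)-o(1))}$.
\item For every $a_1>0$ there is a $K$ such that $\Rc_\mu=e^{-\beta(F(a)+o(1))}$, uniformly over $\delta^K\le\mu\le e^{a_1\beta}$.
\item Uniformly for $a$ in a compact subset of $(0,a_c)$, we have $\Rc_\mu=\delta^{O(1)}e^{-\beta F(a)}$.
\end{enumerate}
\end{theorem}

Here $\delta^{O(1)}$ denotes a factor between $\delta^{-C}$ and $\delta^C$. The function $F$ is convex, which explains the observed unimodality on the exponential scale. The noise costs a factor of about $e^{\beta\eta(a)^2/\sigma^2}$, so it leaves the exponent unchanged if and only if $a\ge a_c$. The number $a_c$ is also the stationary error variance of the Kalman filter for a Gaussian random walk with unit steps, observed with noise of variance $\sigma^2$.

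To state the optimum, let $V_0=0$, $V_1=1$, $V_{j+1}=(2+\sigma^{-2})V_j-V_{j-1}$, and $\Delta_j=V_{j+1}-V_j$.

\begin{theorem}\label{thm:opt}
Fix $\sigma>0$. Let $k$ be the largest integer with $V_k<k+1$, and set
\[
\eta^*=\frac{\sigma^2(\Delta_k-1)}{(k+1)\Delta_k-V_k},\qquad
F^*=1+\frac{V_k-\eta^*(\Delta_k-1)}{\Delta_k},\qquad
a^*=F^*-1-\frac{\eta^{*2}}{\sigma^2}.
\]
Then $0<a^*<a_c$. For large $\delta$ the maximum of $\Rc_\mu$ over $\mu\in\mathbb N$ is attained, and every maximiser $\mu^*$ satisfies
\[
\log\mu^*=a^*\delta^2/2+O\big(\delta\sqrt{\log\delta}\big),\qquad \Rc_{\mu^*}=\delta^{O(1)}e^{-F^*\delta^2/2}.
\]
For $\sigma\le1$ we have $a^*=\frac{\sigma^2(1+\sigma^2)}{(2+\sigma^2)^2}$ and $F^*=1+\frac{\sigma^2}{2+\sigma^2}$. As $\sigma\to\infty$, we have $a^*\sim\frac13(6\sigma^2)^{1/3}$ and $F^*\sim\frac12(6\sigma^2)^{1/3}$.
\end{theorem}

For example, if $\sigma=1$, then the best population has size about $e^{\delta^2/9}$ and growth rate about $e^{-2\delta^2/3}$. Every population of size $e^{o(\delta^2)}$ has growth rate at most $e^{-(1-o(1))\delta^2}$. In general, such small populations lose at least $\sigma^2$ in the exponent $F$, while the optimal population loses only $O(\sigma^{2/3})$.

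The last question also has an answer for fixed parameters.

\begin{theorem}\label{thm:large}
For every $\delta>0$ and every $\sigma\ge0$,
\[
\lim_{\mu\to\infty}\mu\Rc_\mu=\min_{\theta>0}\frac{e^{\theta^2/2-\delta\theta}}{\theta}.
\]
In particular, the limit does not depend on the noise.
\end{theorem}

\paragraph{Intuition.} Measure fitness in units of $\delta$, and let every individual reproduce at rate $1$. Call the lowest phenotype in the population the \emph{threshold}. Suppose that the best genotypes lie $\eta$ below the threshold. Such an individual is replaced by an equally good survivor only if $Z\ge0$ and $M\ge\eta$, which takes time about $e^{\beta(1+\eta^2/\sigma^2)}$. Meanwhile it has children with worse genotypes and more luck, these have children of their own, and so on. We call this a \emph{cascade}. The expression in~\eqref{eq:A}, times $\beta$, is the logarithmic number of surviving descendants whose line has lost $u_1,\dots,u_k$ in genotype. So the cascade has size $e^{\beta A(\eta)}$. If this exceeds $\mu$, the best individuals are expelled before they are replaced, and $\eta$ grows. If it is smaller, $\eta$ shrinks. The equilibrium is $A(\eta)=a$. Since one unit of time costs $\mu$ evaluations, we arrive at $F(a)$. The integer $k$ in Theorem~\ref{thm:opt} is the number of generations in the dominant cascade.

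\paragraph{Upper Bound.} The noisy process is not monotone, since raising one phenotype can expel a better genotype. The couplings of~\cite{LR} are therefore not available. We show instead that an individual with a good genotype is short-lived, because its own cascade raises the threshold. We then give every individual a weight such that its surviving children carry at most half of its weight in expectation.

\paragraph{Lower Bound.} The danger is that the threshold runs ahead of the genotypes, for instance after an exceptionally good mutation. Even exponentially rare events of this kind could dominate the long-run rate, since the resulting stagnation is exponentially long. We isolate an event of overwhelming probability on which they are harmless. On this event, whenever the threshold reaches a new level, there is an individual above that level with a good genotype. Otherwise some earlier cascade would have overfilled the population at an earlier level.

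\subsection{Related Work}

The model and the noise-free analysis are from~\cite{LR}. Our weights refine the exponential potential used there. Arnold and Beyer~\cite{AB} studied the overvaluation of a parent that is not re-evaluated, for the $(1+1)$-ES on the sphere. In discrete search spaces, Antipov and Doerr~\cite{AD} gave the first runtime analysis for a single-objective noisy problem without re-evaluations. Antipov, Doerr and Ivanova~\cite{ADI} showed that moderate offspring populations give robustness to prior noise.

Without noise, the process is a branching random walk with selection in the sense of Brunet and Derrida~\cite{BD}, for which B\'erard and Gou\'er\'e~\cite{BG} analysed the speed in large populations. The closest works with noise are by Mallein, Paparella, Schertzer and Talyig\'as~\cite{MPST} and by Desmarais, Schertzer and Talyig\'as~\cite{DST}. They consider non-overlapping generations and find a transition between ``selection of the luckiest'' and ``selection of the fittest'', to which our transition at $a_c$ is analogous. The first paper has genotypes and phenotypes with Laplace distributions and studies a deterministic limit without proving convergence to it. The second uses Gibbs sampling. It proves convergence of logarithmic population profiles over any fixed number of generations, and local stability of the limiting wave for exponential tails. The idea of counting individuals on the logarithmic scale, with a cut-off at one individual, appears in these works and is much older~\cite{TLK}. Our theorems concern the infinite-time speed of the finite stochastic system, in which a lucky individual can persist indefinitely. The embedded Galton--Watson process in Section~\ref{sec:large} is a classical device~\cite{Big}.

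\section{Notation and Preliminaries}

We start with $\mu$ individuals of genotype and phenotype $0$. In each step a uniformly random parent produces an offspring, with fresh independent $Z$ and $M$, and an individual of lowest phenotype is discarded. Nobody is re-evaluated. With $g^*(n)$ the genotype of the fittest individual after $n$ steps, $\Rc_\mu=\liminf_n\E[g^*(n)]/n$. All our results also hold for the $\limsup$, and whether ``fittest'' refers to genotype or to phenotype.

\paragraph{Rescaling.} From now on we divide all fitness values by $\delta$. Thus $Z$ has density $\sqrt{\beta/\pi}\,e^{-\beta(1+z)^2}$, and $M\sim\Nc(0,\sigma^2/(2\beta))$. We also pass to continuous time, in which each living individual reproduces at rate $1$.

Let $L(t)$ be the threshold at time $t$, and let $t_\ell=\inf\{t\ge0:L(t)\ge\ell\}$. The threshold never decreases, and \emph{every individual generated so far with phenotype above $L(t)$ is alive}. Let $G(t)$ be the largest genotype that has been in the population up to time $t$. Put $\underline v=\liminf_t\E[L(t)]/t$ and $\overline v=\limsup_t\E[G(t)]/t$. Then
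\begin{equation}\label{eq:time}
\delta\underline v/\mu\le\Rc_\mu\le\delta\overline v/\mu .
\end{equation}
Indeed, after $n$ steps $L-\max|M|\le g^*\le G$, and $\E\max|M|=O(\sqrt{\log n})$. Both $L$ and $G$ are non-negative and non-decreasing, with expectation $O(n)$. Finally, the number of steps up to time $t$ is Poisson with mean $\mu t$ and independent of the discrete process.

The \emph{gap} of a genotype $g$ to a level $\ell$ is $\ell-g$. With $x_+=\max\{x,0\}$, define
\[
q(x)=x_+^2/\sigma^2,\qquad c(x,y)=(1+x-y)^2+q(y),\qquad \tau(x)=c(x,x)=1+q(x).
\]
Roughly, $e^{-\beta c(x,y)}$ is the rate at which a parent of gap $x$ has offspring of gap $y$ with phenotype at least $\ell$. We use the grid $\G=b\mathbb Z$, where $b=1/\lceil\beta\rceil$.

Except in Section~\ref{sec:large}, $\sigma>0$ is fixed and $\delta$ is large in terms of all constants. We write $X\lesssim Y$ if $X\le\delta^CY$ for a constant $C$. This constant never depends on the exponents $K,K_1,K_2,K_3$ that are chosen in the proofs. The standard Gaussian tail bounds give $\Pr[M\ge x]\le e^{-\beta q(x)}$ for all $x$. They also give $\Pr[M\ge x]\gtrsim e^{-\beta q(x)}$ for $x$ bounded above, and $\Pr[Z\ge z]\gtrsim e^{-\beta(1+z)^2}$ for bounded $z$.

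The first lemma is the potential argument of~\cite{LR}, which is unaffected by noise.

\begin{lemma}\label{lem:free}
For all $\delta>0$ and $\sigma\ge0$, we have $\overline v\le v^*:=\inf_{\theta>0}\E[e^{\theta Z}]/\theta\le e^{-\beta}/(2\beta)$.
\end{lemma}
\begin{proof}
The ES is contained in the process in which nobody is discarded. There, the sum of $e^{\theta g}$ over all individuals at time $t$ has expectation $\mu\exp(t\E[e^{\theta Z}])$. Jensen's inequality gives the first bound. For the second, use $\E[e^{2\beta Z}]=e^{-\beta}$.\qed
\end{proof}

\subsection{Raising the Threshold}

Let $\kappa(x)=\Pr[Z\ge0,\ Z+M>x]$. We have
\begin{equation}\label{eq:kappa}
\kappa(x)\ge\Pr[Z\ge0]\Pr[M>x],\qquad \kappa(x)\ge\Pr[Z\ge0]\Pr[Z+M>x].
\end{equation}
The second bound holds because both events are increasing in $Z$. The first gives $\kappa(x)\gtrsim e^{-\beta\tau(x)}$ for bounded $x$.

\begin{lemma}[Takeover]\label{lem:takeover}
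Suppose that at a stopping time a living individual has genotype at least $\ell-x$ and phenotype at least $\ell$. The further time until it is discarded or $L>\ell$ is stochastically dominated by the maximum of $\mu$ independent exponential variables of rate $\kappa(x)$. In particular, its mean is at most $(1+\log\mu)/\kappa(x)$, and it exceeds $y/\kappa(x)$ with probability at most $\mu e^{-y}$.
\end{lemma}
\begin{proof}
Mark the individual, and mark every offspring of a marked individual that has genotype at least $\ell-x$ and phenotype above $\ell$. Until the time in question, all marked individuals are alive, and each has marked offspring at rate at least $\kappa(x)$. Their number cannot reach $\mu+1$. So the time is dominated by a sum of independent exponential variables of rates $j\kappa(x)$, $1\le j\le\mu$. This sum has the law of the stated maximum.\qed
\end{proof}

Lucky individuals live long, but not long enough to make up for their rarity.

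\begin{lemma}\label{lem:wild}
There are $c_0,H_0>0$ depending only on $\sigma$, and $C$ depending only on $\sigma$ and a positive lower bound for $\delta$, with the following property. For $H\ge H_0$ and $t,W\ge0$, the expected number of individuals with $|M|>H$ that are alive at some time in $[t,t+W]$ is at most
\[
C\mu\big((1+\log\mu)e^{-c_0\beta H^2}+We^{-\beta H^2/\sigma^2}\big).
\]
\end{lemma}
\begin{proof}
The second term counts those born in $[t,t+W]$. For the others, apply Lemma~\ref{lem:takeover} at the birth of an individual, with $\ell$ its phenotype and $x$ its noise. Integrating over the birth time shows that the expected number alive at time $t$ is at most $\mu(1+\log\mu)\E[\mathbf 1_{|M|>H}/\kappa(M)]$. By the second bound in~\eqref{eq:kappa},
\[
1/\kappa(m)\le C(1+\beta)(1+|m|)\exp\Big(\beta+\beta\frac{(1+|m|)^2}{1+\sigma^2}\Big).
\]
The density of $M$ decays like $e^{-\beta m^2/\sigma^2}$, and $\sigma^2<1+\sigma^2$. So the expectation is $O(e^{-c_0\beta H^2})$ for $H\ge H_0$.\qed
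\end{proof}

\begin{lemma}[Cascade]\label{lem:cascade}
For all constants $k_0,R'$ there is a constant $K_0$ with the following property. Suppose that at a stopping time $S$ we are given $N$ living individuals of genotype at least $\ell-y_0$, a number $r>0$, and gaps $y_1,\dots,y_k\le R'$ with $1\le k\le k_0$ and $|y_j-y_{j-1}|\le R'$. Put
\[
n_j=N\prod_{i=1}^j re^{-\beta c(y_{i-1},y_i)} .
\]
Assume that $n_1,\dots,n_k\ge\delta^{K_0}$ and $n_k\ge\delta^{K_0}\mu$. Then, with probability at least $1-e^{-\delta^3}$, by time $S+r$ one of the $N$ individuals is discarded or $L\ge\ell$.
\end{lemma}
\begin{proof}
An individual of genotype at least $\ell-y_{j-1}$ has offspring of genotype at least $\ell-y_j$ and phenotype at least $\ell$ at rate at least
\[
\Pr[Z\ge y_{j-1}-y_j]\Pr[M\ge y_j]\ge\delta^{-C}e^{-\beta c(y_{j-1},y_j)} .
\]
These offspring stay alive while $L<\ell$. Split $[S,S+r]$ into $k$ equal periods. In period $j$, count such offspring of the individuals counted in period $j-1$, starting from the $N$ given ones. A Poisson variable of mean $m$ is below $m/2$ with probability at most $e^{-m/8}$. For large $K_0$ it follows that, except with probability $e^{-\delta^3}$, either the conclusion holds or period $j$ yields at least $(2k\delta^C)^{-j}n_j$ individuals for every $j$. In the latter case the last period yields $\mu$ phenotypes of at least $\ell$, so again $L\ge\ell$.\qed
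\end{proof}

\subsection{The Variational Problem}\label{sec:var}

Fix $\eta>0$. A \emph{path} from $x\ge\eta$ is a sequence $x=y_0,y_1,\dots,y_k$ in $[\eta,\infty)$. Its \emph{gain} is $\sum_j\gamma(y_{j-1},y_j)$, where
\[
\gamma(y,y')=\tau(\eta)-c(y,y')=2(y'-y)-(y'-y)^2-\big(q(y')-q(\eta)\big).
\]
Let $\chi^+(x)$ be the supremum of the gains of paths from $x$ with $k\ge1$, and let $\chi=\max\{0,\chi^+\}$. Substituting $u_j=y_j-\eta$ shows that $\chi(\eta)=A(\eta)$. By concatenation of paths,
\begin{equation}\label{eq:bellman}
\gamma(x,y)+\chi(y)\le\chi^+(x)\qquad\text{for } x,y\ge\eta .
\end{equation}

\begin{lemma}\label{lem:paths}
Let $0<\eta_0\le\eta\le x\le R$. There are $k_0,C$, depending only on $\sigma,\eta_0,R$, such that the following hold.
\begin{enumerate}
\item The supremum $\chi^+(x)$ is attained by a path in $[\eta,R+\sigma+1]$ with $k\le k_0$ that is non-decreasing or has only one step. Its first $j$ steps have gain at least $\chi^+(x)-\chi(y_j)$.
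\item The function $\chi$ is non-increasing on $[\eta,\infty)$ and $C$-Lipschitz on $[\eta,R]$. In particular, $\chi^+\le\chi\le A(\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The linear terms of the gain sum to $2(y_k-y_0)$ and the other terms are non-positive. So a path that does not end above its start has gain at most $0$. Hence we lose nothing by cutting a path at the largest of $y_1,\dots,y_k$. If now $y_k\le x$, the single step from $x$ to $y_k$ is at least as good. Otherwise we delete all points that are not strict records, which only shortens the remaining steps.

In an increasing path, deleting an inner point $y_j$ changes the gain by
\[
q(y_j)-q(\eta)-2(y_j-y_{j-1})(y_{j+1}-y_j)\ge2(y_j-y_{j-1})\big(\eta/\sigma^2-(y_{j+1}-y_j)\big).
\]
So we may assume that all steps but the first are longer than $\eta_0/\sigma^2$. If $k\ge2$, we may also assume that the last step has positive gain. This forces $q(y_k)<q(\eta)+1$, so $y_k\le\eta+\sigma$. If $k=1$, the best endpoint is $\max\{\eta,\sigma^2(1+x)/(1+\sigma^2)\}\le R+1$. Thus $k$ and the path are bounded, and the supremum is attained by compactness. The steps after $y_j$ have gain at most $\chi(y_j)$. This proves the first part.

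If $\chi(x)>0$, the optimal path is non-decreasing, and translating it downwards to a new start in $[\eta,x]$ does not decrease its gain. Translating it upwards by $u\le R$ costs at most $Cu$. This proves the second part.\qed
\end{proof}

\begin{lemma}\label{lem:formula}
The function $A$ is convex and continuous on $[0,\infty)$. It decreases strictly on $[0,\sigma^2]$ from $a_c$ to $0$, and vanishes beyond. If $k\ge1$ and $V_k\le\sigma^2/\eta\le V_{k+1}$, then
\begin{equation}\label{eq:formula}
A(\eta)=\frac{V_k}{\Delta_k}-2\eta\Big(1-\frac1{\Delta_k}\Big)+\frac{\eta^2}{\sigma^2}\Big(k-\frac{V_k}{\Delta_k}\Big).
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:A}, $A$ is a supremum of non-increasing affine functions, and it is finite for $\eta>0$ by Lemma~\ref{lem:paths}. So it is convex and non-increasing, and $A(0)=\lim_{\eta\downarrow0}A(\eta)$. It vanishes for $\eta\ge\sigma^2$, since then $2u_k\le2\eta u_k/\sigma^2$. Taking $k=1$ shows that it is positive for $\eta<\sigma^2$. Strict monotonicity follows from convexity.

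The recursion gives $\Delta_j-\Delta_{j-1}=V_j/\sigma^2$, and by induction $\Delta_j\Delta_{j-1}=1+V_j^2/\sigma^2$. Put $\zeta=\eta/\sigma^2$ and $u=(1-\zeta V_k)/\Delta_k$. The assumption on $k$ says that $0\le u\le\zeta$. Let $y_0=\eta$ and $y_j=\eta\Delta_{j-1}+uV_j$ for $1\le j\le k+1$. Then
\begin{equation}\label{eq:EL}
y_{j+1}-2y_j+y_{j-1}=y_j/\sigma^2\quad(1\le j\le k),\qquad y_{k+1}=y_k+1 .
\end{equation}
These equations say that the gain of the path $y_0,\dots,y_k$ is stationary in $y_1,\dots,y_k$.

Prepending copies of $\eta$ to a path from $\eta$ does not change its gain, so we may compare paths of a common large length. The partial derivatives in the added coordinates are $-2\zeta$ and $2(u-\zeta)$, and both are non-positive. The gain is concave, so our path is optimal.

At a stationary point, the quadratic function in~\eqref{eq:A} equals half its linear part. Hence $A(\eta)=y_k-\eta-\zeta\sum_{j=1}^k(y_j-\eta)$. Summing~\eqref{eq:EL} gives $\sum_{j=1}^ky_j=\sigma^2(1-u)$. Therefore
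\[
A(\eta)=u(V_k+\eta)+\eta\Delta_{k-1}-2\eta+k\eta^2/\sigma^2,
\]
and the identity for $\Delta_k\Delta_{k-1}$ turns this into~\eqref{eq:formula}.

Finally, $V_j=\sinh(j\omega)/\sinh\omega$, where $2\sinh(\omega/2)=1/\sigma$. Letting $\eta\downarrow0$ gives $A(0)=\lim_kV_k/\Delta_k=1/(e^\omega-1)$. This number solves $a(1+a)=\sigma^2$.\qed
\end{proof}

\section{Upper Bound}

In this section we show that a population smaller than the cascade cannot sustain a gap of $\eta$. We first bound the time for which a good genotype can reproduce below a given level.

\begin{lemma}\label{lem:residence}
For every $\eta_0>0$ there is a $K$ with the following property. Let $\eta\in[\eta_0,\sigma^2-\eta_0]$ and $\mu\le\delta^{-K}e^{\beta A(\eta)}$. Suppose that at a stopping time an individual has gap $x\le\eta$ to a level $\ell$. Then the expected further time until it is discarded or $L\ge\ell$ is at most $\delta^{-1}e^{\beta\tau(x)}$.
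\end{lemma}
\begin{proof}
Let $u=K_1\log\delta/\beta$. Consider the path that steps from $\eta$ to $\eta+u$ and then follows an optimal non-decreasing path for $\chi(\eta+u)$, which may be empty. The first step has gain
\[
2u(1-\eta/\sigma^2)-u^2(1+\sigma^{-2})\ge u\eta_0/\sigma^2 .
\]
By Lemma~\ref{lem:paths}, every initial segment of the remaining path has non-negative gain, and the total gain is at least $A(\eta)-Cu$.

Translate the whole path by $x-\eta\le0$. Since $q$ is convex, each step $(y,y')$ of the original path satisfies
\[
\tau(x)-c(y+x-\eta,\,y'+x-\eta)\ge\gamma(y,y').
\]
Apply Lemma~\ref{lem:cascade} to the translated path, with $N=1$ and $r=e^{\beta\tau(x)}/(2\delta)$. We get $n_j\gtrsim\delta^{K_1\eta_0/\sigma^2}$ for all $j\ge1$, and $n_k\gtrsim\delta^{-CK_1}e^{\beta A(\eta)}$. So its assumptions hold if we choose first $K_1$ and then $K$ large. Each period of length $r$ thus ends the wait with probability at least $1/2$, and the expected time is at most $2r$.\qed
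\end{proof}

\begin{theorem}\label{thm:upper}
For every $\eta_0>0$ there is a $K$ such that, for large $\delta$ and all $\eta\in[\eta_0,\sigma^2-\eta_0]$,
\[
\mu\le\delta^{-K}e^{\beta A(\eta)}\quad\Longrightarrow\quad\overline v\le e^{-\beta\tau(\eta)} .
\]
\end{theorem}
\begin{proof}
Let $\ell(t)$ be the smallest point of $\G$ strictly above $L(t)$. Write $x\wedge\eta=\min\{x,\eta\}$, and set
\[
T=\delta^{-1}e^{\beta\tau(\eta)},\qquad\lambda=\beta(1-\eta/\sigma^2),\qquad\psi(x)=e^{\beta q(x\wedge\eta)-2\beta x}.
\]
An individual of genotype $g$ that enters the population at time $s$ gets the weight
\[
w=e^{-s/T}e^{\lambda\ell}\psi(\ell-g),\qquad\text{where }\ell=\ell(s-).
\]
For the initial individuals we take $s=0$ and $\ell=b$. We claim that the children of an individual that enter the population have expected total weight at most $w/2$, given the history up to its birth.

Fix a grid point $\ell'\ge\ell$, let $x=\ell'-g$, and consider the times at which $\ell(t)=\ell'$. A child has gap $y=x-Z$ to $\ell'$, and it can only enter if $M\ge y-b$. As $\eta\le\sigma^2$, we have $q(y\wedge\eta)\le q(y-b)+2b$. So the parent produces $\psi$-mass at rate at most
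\[
\E\big[\psi(y)e^{-\beta q(y-b)}\big]\le e^2e^{-2\beta x}\E[e^{2\beta Z}]=e^2e^{-\beta\tau(x\wedge\eta)}\psi(x).
\]
The integral of $e^{-t/T}$ over the times at which the parent is alive and $\ell(t)=\ell'$ has expectation at most $e^{-s/T}\delta^{-1}e^{\beta\tau(x\wedge\eta)}$. For $x\le\eta$ this is Lemma~\ref{lem:residence}. For $x>\eta$ it holds because $\int_s^\infty e^{-t/T}dt=Te^{-s/T}$. Hence the expected weight of the children is at most
\[
\frac{e^2}{\delta}\,e^{-s/T}\sum_{\ell'\in\G,\ \ell'\ge\ell}e^{\lambda\ell'}\psi(\ell'-g).
\]
The logarithmic derivative of $e^{\lambda x}\psi(x)$ is at most $-\lambda$, and $\lambda b$ is bounded away from $0$. So the sum is at most a constant times its first term, which proves the claim.

Summing over generations, the total weight $\Psi$ of all individuals that ever enter has finite expectation. Every such individual has $\ell-g\le M+b$, and thus
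\[
\log w\ge-s/T+\lambda g-(2\beta-\lambda)(\ell-g)\ge-s/T+\lambda g-2\beta(|M|+b).
\]
Therefore $\lambda G(t)\le t/T+\log\Psi+2\beta(b+\max|M|)$, with the maximum taken over the births up to time $t$. Taking expectations gives $\overline v\le1/(\lambda T)\le e^{-\beta\tau(\eta)}$.\qed
\end{proof}

\section{Lower Bound}

We now prove the converse of Theorem~\ref{thm:upper}. Throughout this section, $\eta_0\in(0,\sigma^2]$ and $a_1>0$ are fixed, and $\mu\le e^{a_1\beta}$. We cut time into long windows and show that the threshold advances quickly in most of them.

Choose an integer $H\ge\max\{H_0,\sigma^2\}$ with $c_0H^2\ge a_1+1$, so large that there is an $\alpha$ with
\[
2+\frac{(H+2)^2}{1+\sigma^2}\le\alpha\le\frac{H^2}{\sigma^2}-a_1-1 .
\]
The windows have length $W=e^{\alpha\beta}$. Choose an integer $R\ge H+3$ with $R^2/(1+\sigma^2)\ge a_1+\alpha+1$, and let $D=\delta^3$. Take $k_0$ from Lemma~\ref{lem:paths}. We use Lemma~\ref{lem:cascade} with this $k_0$ and $R'=R+\sigma+2$.

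Fix a window and shift time so that it becomes $[0,W]$. Individuals alive at time $0$ are \emph{old}, and $p_0$ is their largest phenotype. Offspring generated in the window are \emph{new}, whether or not they survive. Let $\G_0$ be the set of grid points within distance $3\mu W\delta$ of the largest old genotype. A \emph{box} is a set $Q=[g,g')\times[\ell,\infty)$ with $g,\ell\in\G_0$ and $g'\in\G_0\cup\{\infty\}$. Let $N_t(Q)$ count the new individuals up to time $t$ whose pair (genotype, phenotype) lies in $Q$. Its compensator is
\[
\Lambda_t(Q)=\int_0^t\sum_{i\text{ alive at }s}\Pr\big[(g_i+Z,\ g_i+Z+M)\in Q\big]\,ds ,
\]
where $g_i$ is the genotype of individual $i$. We call the window \emph{good} if the following hold.
\begin{itemize}
\item[(G1)] All individuals alive during the window have $|M|\le H$. There are at most $2\mu W$ new individuals, and all have $|Z|\le\delta$.
\item[(G2)] $\Lambda_t(Q)/2-D\le N_t(Q)\le2\Lambda_t(Q)+D$ for all boxes $Q$ and all $t\le W$.
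\item[(G3)] If $S\le W$, $\ell\in\G_0$, and an individual alive at time $S$ has genotype at least $\ell-x$ and phenotype at least $\ell$, then $t_\ell\le S+D/\kappa(x)$.
\item[(G4)] If $S\le W$, $\ell\in\G_0$, and the assumptions of Lemma~\ref{lem:cascade} hold at time $S$ for individuals of phenotype at least $\ell$, then $t_\ell\le S+r$.
\end{itemize}

\begin{lemma}\label{lem:good}
Each window is good with probability at least $1/2$.
\end{lemma}
\begin{proof}
Property (G1) fails with probability $o(1)$, by Lemma~\ref{lem:wild} and the choice of $H$ and $\alpha$, and by Poisson and Gaussian tail bounds.

Given the state at time $0$, there are $e^{O(\beta)}$ boxes. For each of them, $\exp(N_t-(e-1)\Lambda_t)$ and $\exp(-N_t+(1-1/e)\Lambda_t)$ are non-negative supermartingales. By the maximal inequality, (G2) fails for a given box with probability at most $2e^{-D}$.

The population is constant between births. So on (G1) it suffices to check (G3) and (G4) at time $0$ and at the first $2\mu W$ birth times. For each such time and each $\ell$, we only need the smallest admissible $x$ and the infimum of the admissible $r$. By Lemmas~\ref{lem:takeover} and~\ref{lem:cascade}, each of these $e^{O(\beta)}$ conditions fails with probability at most $\mu e^{-D}$. A union bound completes the proof.\qed
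\end{proof}

The rest of the argument is deterministic and takes place in a good window. All levels and box corners that we use lie within a bounded distance of $p_0$ or of $[p_0,L(W)]$, so by (G1) they belong to $\G_0$. For $\ell\in\G$, let
\[
T_\ell=\min\{t_\ell,W\}-\min\{t_{\ell-b},W\}
\]
be the time spent on the grid step that ends at $\ell$. We begin with a crude bound.

\begin{lemma}\label{lem:crude}
Let $T_{\max}=4D/\kappa(H+1)$. The threshold reaches the largest grid point not above $p_0$ by time $T_{\max}$, and $T_\ell\le T_{\max}$ for all grid points $\ell>p_0$. Moreover, $T_{\max}\lesssim We^{-\beta}$ and $T_{\max}\lesssim e^{\beta\tau(H+1)}$.
\end{lemma}
\begin{proof}
The first claim is (G3) for the old individual of phenotype $p_0$. During the step that ends at $\ell$, all living individuals have genotype at least $\ell-b-H$. So the compensator of $[\ell-b-H,\infty)\times[\ell,\infty)$ grows at rate at least $\mu\kappa(H+1)$, while the count of this box is below $\mu$. By (G2), $T_\ell\,\mu\kappa(H+1)\le2(\mu+D)\le4D\mu$. The last two claims follow from~\eqref{eq:kappa}.\qed
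\end{proof}

The next lemma is the main step. It says that if the recent steps were fast, then a large population must contain good genotypes.

\begin{lemma}\label{lem:profile}
There is a $K_1\ge3$ with the following property. Let $\eta\in\G\cap[\eta_0,H+2]$, and put $\bar T(\eta)=\delta^{-K_1}e^{\beta\tau(\eta)}$. Let $\ell\in\G$ satisfy $\ell>p_0+2R$ and $t_\ell\le W$, and suppose that $T_{\ell'}\le\bar T(\eta)$ for all grid points $\ell'\in(\ell-2R,\ell]$. Then
\[
U:=\Lambda_{t_\ell}\big([\ell-\eta,\infty)\times[\ell,\infty)\big)\quad\text{satisfies}\quad\mu\le\delta^{K_1}(1+U)e^{\beta A(\eta)} .
\]
\end{lemma}
\begin{proof}
We abbreviate $A=A(\eta)$ and $\tau=\tau(\eta)$, and measure gaps to $\ell$. A parent of gap $x$ has offspring of gap $y$ and phenotype at least $\ell$ with intensity
\[
h(x,y)=\sqrt{\beta/\pi}\;e^{-\beta(1+x-y)^2}\Pr[M\ge y].
\]
Let
\[
f(y)=\int_0^{t_\ell}\sum_{i\text{ alive at }s}h(\ell-g_i,y)\,ds,\qquad X=\sup_{\eta\le y\le R}f(y)e^{\beta\chi(y)} .
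\]
Then $U=\int_{-\infty}^\eta f$, and $X$ is finite. At time $t_\ell$, all $\mu$ living individuals are new, have phenotype at least $\ell$, and have gap at most $H$. So (G2) gives
\begin{equation}\label{eq:muX}
\mu\le2(U+RX)+D .
\end{equation}
To bound $X$, fix $y\in[\eta,R]$ and split $f(y)e^{\beta\chi(y)}$ according to the gap of the parent.

\smallskip\noindent\emph{Parents of gap $x\le\eta$.} For $y'\le y$, the ratio $h(x,y)/h(x,y')$ is non-decreasing in $x$. Hence, for $y'\in[\eta-b,\eta]$,
\[
h(x,y)\le h(x,y')\frac{h(\eta,y)}{h(\eta,y')}\lesssim h(x,y')\,e^{\beta\gamma(\eta,y)} .
\]
Averaging over $y'$ and using~\eqref{eq:bellman}, these parents contribute $\lesssim Ue^{\beta A}$.

\smallskip\noindent\emph{Parents of gap $x>R$.} Here $c(x,y)\ge(1+x)^2/(1+\sigma^2)\ge a_1+\alpha+1$. The total time lived by all individuals in the window is $\mu W$. So these parents contribute at most $e^{\beta A}$.

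\smallskip\noindent\emph{Parents of gap in $(\eta,R]$.} By (G1), they are new and have phenotype at least $\ell-2R$. For $d\in\G\cap[0,2R)$, let $J_d=[t_{\ell-d-b},t_{\ell-d})$. Let $J_{2R}$ be the possibly empty period from the first moment at which such a parent is alive until $t_{\ell-2R}$. By (G3), $J_{2R}$ has length at most $D/\kappa(0)\lesssim e^\beta$. So every $J_d$ has length at most $\bar T(\eta)$, and the parents alive during $J_d$ have phenotype at least $\ell-d-b$.

Fix $d$ and $x\in\G\cap[\eta,R)$. There are $O(\beta^2)$ such pairs. Let $I$ be the interval of genotypes with gap in $(x,x+b]$. For $s\in J_d$, put
\[
m(s)=\Lambda_s\big(I\times[\ell-d,\infty)\big),\qquad r=t_{\ell-d}-s .
\]
Lowering the phenotype bound from $\ell$ to $\ell-d$ multiplies the intensity at gap $x'$ by $\Pr[M\ge x'-d]/\Pr[M\ge x']$. Since $\chi$ is Lipschitz and non-negative, this gives
\begin{equation}\label{eq:m}
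m(s)\lesssim X\exp\big(\beta(q(x)-q(x-d)-\chi(x))\big).
\end{equation}
Lowering the bound by a further $b$ costs a factor $\lesssim1$. So by (G2), the number of living parents in $I$ at time $s$ is $\lesssim m(s)+1$. By~\eqref{eq:bellman}, each of them contributes at rate $\lesssim e^{\beta(\chi^+(x)-\tau)}$. As $|J_d|\le e^{\beta\tau}$, the pair $(x,d)$ contributes
\begin{equation}\label{eq:pair}
\lesssim e^{\beta A}+\int_{J_d}\frac{Y(s)}{r}\,ds,\qquad\text{where }Y(s)=m(s)\,r\,e^{\beta(\chi^+(x)-\tau)} .
\end{equation}

Let $\Gamma=\delta^{K_2}$, with $K_2$ chosen below, and define
\[
r_0=\Gamma^{-1}\exp\big(\beta(\tau-q(x)+q(x-d))\big),\qquad d_0=\frac{(k_0+1)\sigma^2\log\Gamma}{\beta\eta_0}\le\eta_0 .
\]
By~\eqref{eq:m}, the times with $r\le r_0$ contribute $\lesssim X/\Gamma$ to the integral. We require $K_1\ge K_2(1+2R(k_0+1)/\eta_0)$. Since $q(x)-q(x-d)\le2Rd/\sigma^2$, we then have $r_0\ge\bar T(\eta)$ whenever $d\le d_0$. So all remaining times have $r>r_0$ and $d>d_0$. For these we claim that
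\begin{equation}\label{eq:Y}
Y(s)\lesssim\Gamma^{k_0}e^{\beta A}+\mu/\Gamma .
\end{equation}

If $m(s)<4D$, then $Y(s)\le4De^{\beta A}$. Otherwise, (G2) provides at least $m(s)/4$ individuals with genotype in $I$ and phenotype at least $\ell-d$. They are alive at time $s$ because $L(s)<\ell-d$. Let $x=y_0,\dots,y_k$ be the optimal path for $\chi^+(x)$ from Lemma~\ref{lem:paths}. Consider the cascade that starts from these individuals, at level $\ell-d$, with time $r/2$ and gaps $x+b-d,y_1-d,\dots,y_k-d$. Its numbers $n_j$ satisfy
\[
n_j\gtrsim m(s)\prod_{i=1}^j r\exp\Big(\beta\big(\gamma(y_{i-1},y_i)-\tau+q(y_i)-q(y_i-d)\big)\Big).
\]
For $i<k$ we have $y_i\ge x$. So $r>r_0$ and the convexity of $q$ give $re^{\beta(q(y_i)-q(y_i-d)-\tau)}\ge1/\Gamma$. We use this for $i<j$. The first $j$ steps have gain at least $\chi^+(x)-A$, and all $k$ steps have gain $\chi^+(x)$. Hence
\[
n_j\gtrsim\Gamma^{-k_0}Y(s)e^{-\beta A}\quad(1\le j\le k),\qquad
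n_k\gtrsim\Gamma^{-k_0}Y(s)e^{\beta(q(y_k)-q(y_k-d))}\ge\Gamma\,Y(s).
\]
The last step uses $q(y_k)-q(y_k-d)\ge q(\eta_0)-q(\eta_0-d_0)\ge\eta_0d_0/\sigma^2$. But the threshold does not reach $\ell-d$ by time $s+r/2$. By (G4), either some $n_j$ is below $\delta^{K_0}$, or $n_k<\delta^{K_0}\mu$. Both cases imply~\eqref{eq:Y}.

We insert~\eqref{eq:Y} into~\eqref{eq:pair} and note that $\log(\bar T(\eta)/r_0)\le O(\beta)$. Adding all contributions and using~\eqref{eq:muX}, we obtain
\[
\mu+X\le\delta^{C}\Big(\Gamma^{k_0}(1+U)e^{\beta A}+\frac{\mu+X}{\Gamma}\Big),
\]
where $C$ does not depend on $K_1$ or $K_2$. Taking $K_2=C+1$ lets us absorb the last term. The lemma follows for large $K_1$.\qed
\end{proof}

Good genotypes in turn make the next step faster than the previous bound.

\begin{lemma}\label{lem:step}
There is a $K$ such that, under the assumptions of Lemma~\ref{lem:profile}, $\mu\ge\delta^Ke^{\beta A(\eta)}$ implies $T_{\ell+b}\le\bar T(\eta-b)$.
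\end{lemma}
\begin{proof}
By Lemma~\ref{lem:profile}, $1+U\ge\delta^{K-K_1}$. Let $u$ be $K_3\log\delta/\beta$ rounded up to $\G$. Mutations with $1+Z>R$ contribute at most $\mu We^{-\beta R^2}\le1$ to $U$. Increasing any other mutation by $u$ multiplies its density by at least $e^{-\beta(2R+1)u}$. Hence
\[
\Lambda_{t_\ell}\big([\ell-\eta+u,\infty)\times[\ell+u,\infty)\big)\ge e^{-\beta(2R+1)u}(U-1).
\]
This is at least $4D$ if $K$ is large in terms of $K_1$ and $K_3$. By (G2), some individual generated by time $t_\ell$ then has genotype at least $\ell-\eta+u$ and phenotype at least $\ell+b$. Either it is alive at time $t_\ell$, or $T_{\ell+b}=0$. So (G3) gives
\[
T_{\ell+b}\le D/\kappa(\eta-u+b)\lesssim e^{\beta\tau(\eta-u)}\le\delta^{-K_3\eta_0/\sigma^2}e^{\beta\tau(\eta)} .
\]
For $K_3$ large in terms of $K_1$, this yields $T_{\ell+b}\le\bar T(\eta-b)$.\qed
\end{proof}

\begin{theorem}\label{thm:lower}
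For all $\eta_0,a_1>0$ there is a $K$ such that, for large $\delta$ and all $\eta\in[\eta_0,\sigma^2]$,
\[
\delta^Ke^{\beta A(\eta)}\le\mu\le e^{a_1\beta}\quad\Longrightarrow\quad\underline v\ge e^{-\beta\tau(\eta)} .
\]
\end{theorem}
\begin{proof}
Let $\eta'$ be $\eta$ rounded up to $\G$, and consider a good window. By Lemma~\ref{lem:crude}, $T_\ell\le T_{\max}\le\bar T(H+2)$ for all $\ell>p_0$. As $A$ is non-increasing, Lemma~\ref{lem:step} applies to all grid values in $[\eta',H+2]$. Induction on $j$ therefore shows that
\[
T_\ell\le\bar T(H+2-jb)\qquad\text{for all }\ell>p_0+3Rj,
\]
as long as $H+2-jb\ge\eta'$. So $T_\ell\le\bar T(\eta')$ for all but the first $O(\beta^2)$ grid points above $p_0$. By Lemma~\ref{lem:crude}, the threshold passes these within time $O(\beta^2)T_{\max}\le W/2$. Since $W/\bar T(\eta')\to\infty$, it follows that $L(W)-L(0)\ge bW/(4\bar T(\eta'))$.

In the other windows the threshold does not decrease. By Lemma~\ref{lem:good}, $\underline v\ge b/(8\bar T(\eta'))$. This is at least $e^{-\beta\tau(\eta)}$ because $K_1\ge3$.\qed
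\end{proof}

\section{The Optimal Population Size}

\begin{proof}[of Theorem~\ref{thm:rate}]
By~\eqref{eq:time} it suffices to compare $\underline v$ and $\overline v$ with $e^{-\beta\tau(\eta(a))}$. Fix a small $\varepsilon>0$. By convexity, $A$ drops by at least $A(\sigma^2-\varepsilon)>0$ over every interval of length $\varepsilon$ in $[0,\sigma^2]$.

For the first part, apply Theorem~\ref{thm:upper} with $\eta=\eta(a)-\varepsilon$ if $\eta(a)\ge2\varepsilon$, and Lemma~\ref{lem:free} otherwise. For the lower bound in the second part, apply Theorem~\ref{thm:lower} with $\eta=\eta(a)+\varepsilon$ if this is below $\sigma^2$. Otherwise apply it with $\eta=\eta_0=\sigma^2$, which needs only $\mu\ge\delta^K$ for a $K$ independent of $\varepsilon$. Then let $\varepsilon\to0$.

In the third part, $\eta(a)$ stays in a compact subset of $(0,\sigma^2)$, where the slope of $A$ is bounded away from $0$. So the two theorems apply with $\eta=\eta(a)\mp C\log\delta/\beta$ for a large constant $C$. This changes $e^{\beta\tau(\eta)}$ by a factor $\delta^{O(1)}$.\qed
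\end{proof}

\begin{proof}[of Theorem~\ref{thm:opt}]
The function $\eta(a)$ is convex and non-negative, so $F$ is convex. It is increasing for $a\ge a_c$. On $[0,a_c]$ we have $F(A(\eta))=\tilde F(\eta):=1+A(\eta)+\eta^2/\sigma^2$, and $\tilde F$ is strongly convex. On the interval where~\eqref{eq:formula} holds,
\[
\tfrac12\tilde F'(\eta)=\frac{\eta}{\sigma^2}\Big(k+1-\frac{V_k}{\Delta_k}\Big)-\Big(1-\frac1{\Delta_k}\Big).
\]
This equals $(k+1)/V_k-1$ at the right end $\eta=\sigma^2/V_k$, and $(k+2)/V_{k+1}-1$ at the left end. For the $k$ in the theorem, the first value is positive and the second is not. The zero is $\eta^*$, and it lies in $(0,\sigma^2)$. Substituting gives $\tilde F(\eta^*)=F^*$ and $A(\eta^*)=a^*\in(0,a_c)$. Since $A$ is Lipschitz near $\eta^*$, we also have $F(a)-F^*=\Omega((a-a^*)^2)$ near $a^*$.

By the third part of Theorem~\ref{thm:rate}, $\mu=\lceil e^{a^*\beta}\rceil$ has growth rate $\delta^{O(1)}e^{-\beta F^*}$. By Lemma~\ref{lem:free}, $\Rc_\mu\to0$ as $\mu\to\infty$, so a maximiser $\mu^*=e^{a\beta}$ exists. The first part of Theorem~\ref{thm:rate} forces $a\to a^*$. The third part then gives $F(a)-F^*=O(\log\delta/\beta)$, and hence both asymptotic formulas.

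If $\sigma\le1$, then $V_2\ge3$, so $k=1$ and $\eta^*=\sigma^2/(2+\sigma^2)$. This gives the stated values. As $\sigma\to\infty$, expanding $\sinh$ gives $V_j-j\sim(j^3-j)/(6\sigma^2)$ for $2\le j=o(\sigma)$. Hence $k\sim(6\sigma^2)^{1/3}$ and $\Delta_k-1=\sum_{j\le k}V_j/\sigma^2\sim k^2/(2\sigma^2)$. Since $\sigma^2/V_{k+1}\le\eta^*\le\sigma^2/V_k$, we have $\eta^*\sim\sigma^2/k$. It follows that $F^*\sim k/2$ and $a^*\sim k/2-k/6=k/3$.\qed
\end{proof}

Table~\ref{tab} evaluates the formulas for the noise levels simulated in~\cite{LR}.

\begin{table}
\centering
\caption{The optimal population has size about $e^{a^*\delta^2/2}$ and growth rate about $e^{-F^*\delta^2/2}$. Populations of size $e^{o(\delta^2)}$ have exponent at least $F(0)$.}\label{tab}
\setlength{\tabcolsep}{9pt}
\begin{tabular}{cccccc}
\hline
$\sigma$ & $k$ & $a^*$ & $F^*$ & $F(0)$ & $a_c$\\
\hline
0.5 & 1 & 0.062 & 1.111 & 1.25 & 0.207\\
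1 & 1 & 0.222 & 1.333 & 2 & 0.618\\
2 & 2 & 0.524 & 1.784 & 5 & 1.562\\
\hline
\end{tabular}
\end{table}

\section{Large Populations}\label{sec:large}

Here $\delta$ and $\sigma$ are fixed and $\mu\to\infty$. The idea is that most of the population is only moderately lucky. It therefore constantly produces offspring far above the threshold, and their descendants are barely affected by selection.

\begin{proof}[of Theorem~\ref{thm:large}]
The claimed limit is $\delta v^*$. By~\eqref{eq:time} and Lemma~\ref{lem:free}, it suffices to show that $\liminf_{\mu\to\infty}\underline v\ge v$ for every $v\in(0,v^*)$.

Consider first the process in which nobody is discarded, started from one individual of genotype $g$. The expected number of individuals with genotype at least $g+vt$ at time $t$ is $e^t\Pr[Z_1+\dots+Z_{P_t}\ge vt]$, where $P_t$ is Poisson with mean $t$. By Cram\'er's theorem, its exponential growth rate is $\inf_{\theta\ge0}(\E[e^{\theta Z}]-\theta v)$. This is positive because $v<v^*$. So the expectation exceeds $1$ at some time $t=\rho$.

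By monotone convergence, there is a $B$ such that it still exceeds $1$ if we count only those descendants whose whole line, apart from the root, has genotype at least $g-B/2$ and noise at least $-B/2$. Repeating the construction from each counted descendant in the next period of length $\rho$ gives a supercritical Galton--Watson process with finite variance. So there is a constant $C$ such that its generation $n=\lceil C\log\mu\rceil$ has at least $\mu$ members with probability bounded away from $0$.

Now consider the ES on a window with integer endpoints and length $W=\lceil\log^2\mu\rceil$. Apply Lemma~\ref{lem:wild} with $H=(\log\mu)^{1/4}$, together with Markov's inequality. With probability $1-o(1)$, uniformly in the window, at all times at least $\mu/2$ living individuals have genotype at least $L-H$. For $\sigma=0$ this is trivial.

Fix an integer time $j$ in the window, and let $g_0=L(j)+2v+v\rho+B$. A \emph{seed} is an offspring born in $[j,j+1]$ with genotype at least $g_0$ and noise at least $0$. On the above event, seeds appear at rate at least $\mu e^{-O(H^2)}=\mu^{1-o(1)}$. Realise the ES inside the process without selection, and start a Galton--Watson process from each seed at time $j+1$. Given the past, these processes are independent. So, up to an additional failure probability $e^{-\Omega(\sqrt\mu)}$, there are at least $\sqrt\mu$ seeds, and one of their processes has at least $\mu$ members in generation $n$.

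We claim that then
\[
L(j+1+s)\ge L(j)+2v+vs\qquad\text{for some }s\in[0,n\rho].
\]
Suppose not. All individuals used in the period $s\in[i\rho,(i+1)\rho]$ have phenotype at least $g_0+iv\rho-B=L(j)+2v+(i+1)v\rho$. So they are alive in the ES during that period. At $s=n\rho$ there are then $\mu$ phenotypes above $L(j)+2v+vn\rho$, a contradiction.

Rounding up, we obtain an integer $j'$ with $j<j'\le j+n\rho+2$ and $L(j')\ge L(j)+v(j'-j)$. With probability $1-o(1)$ this holds for all $j$ in the window. Chaining these inequalities, the threshold gains at least $v(W-n\rho-2)=(1-o(1))vW$ in the window. As it never decreases, $\underline v\ge(1-o(1))v$.\qed
\end{proof}

\section{Conclusion}

The non-trivial optimal population size in the noisy homogeneous progress model is a long-run phenomenon. For every fixed noise level and large $\delta$, it is exponential in $\delta^2$ with an explicit exponent, and it outperforms all small populations by an exponential factor. The optimal population does not remove the noise penalty, since $a^*<a_c$. Larger populations do remove it, but they cost more evaluations than they save.

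Some finer questions remain. Our lower bound does not cover $\mu<\delta^K$, where we only show that the growth rate is far from optimal. We prove convexity of the limiting exponent, but not exact unimodality of $\mu\mapsto\Rc_\mu$. Our results on the optimum also keep $\sigma$ fixed. The formula for $a^*$ suggests that the optimum first moves away from $\mu=1$ when $\sigma$ is of order $1/\delta$, and it would be interesting to locate this transition. Finally, the balance between the cascade and the population size should extend to other light-tailed mutation and noise distributions.

\end{document}
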